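# A SHORT PROOF OF THE ROBUST G-MUSIC THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given that the robust G-MUSIC estimators of Couillet and Kammoun consistently recover the signal eigenvalues and, pointwise, the MUSIC localization function. The setting is theirs: finitely many sources above a detectability threshold, spherical noise with random scales, and $N/n\to c\in(0,1)$ for $N$ antennas and $n$ samples. Maronna's estimator of scatter is squeezed between two explicit matrices, and its largest eigenvalues and eigenvectors are read off an $L\times L$ Schur complement, $L$ being the number of sources. Both steps rest on one lemma on quadratic forms. The signals need only a finite variance. The noise scales need no tail condition when their law is known, and only a unit mean when it is not.

**Index Terms**— Random matrix theory, MUSIC, Maronna's estimator, spiked models, monotone maps.

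## I. INTRODUCTION

The MUSIC algorithm [1] loses its consistency when the array size $N$ is comparable to the sample size $n$. G-MUSIC [2] restores it by reweighting the sample eigenvectors. To cope with impulsive noise, Couillet and Kammoun [3] apply such a reweighting to Maronna's estimator of scatter $\hat C_N$. They state that the resulting estimators are consistent and refer to Couillet [4] for the complete proof.

That proof has two parts. The first extends the analysis of Couillet, Pascal and Silverstein [5], which controls the $n$ implicit weights of $\hat C_N$, in order to replace $\hat C_N$ by a weighted sample covariance matrix. It assumes a relation between the tail of the noise and the weight function, as does the high-rank extension [6]. The second part studies the isolated eigenvalues of the new matrix along the lines of [7]. Later treatments of Maronna's estimator address other settings: [8] concerns light-tailed samples without random scales, and the contraction argument of [9] concerns a regularized estimator.

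The present article shortens both parts. The implicit weights are never estimated directly. Instead, we exhibit two explicit and nearly equal matrices, one moved up and the other moved down by the map whose fixed point is $\hat C_N$. This gives existence and the approximation at once, and the tail condition disappears. The lemma that verifies these two inequalities also evaluates a Schur complement on the negative axis, and analytic continuation then yields the isolated eigenvalues and their eigenvectors. The only random matrix inputs are Gaussian concentration and the limits of the extreme singular values of a Gaussian matrix.

Several ingredients are borrowed. Fixed points of monotone subhomogeneous maps go back to Krasnosel'skii [10] and Yates [11], and [5] uses them for existence and uniqueness. The leave-one-out computation is that of Silverstein and Bai [12]. The splitting into signal and noise coordinates and the use of rotational invariance are due to Paul [13]. Passing from spherical to Gaussian noise is done in [4], and computing eigenvector projections as residues is standard [7]. What appears to be new is the pair of tight barriers and the reduction of the whole theorem to one lemma.

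Section II describes the model, and Section III contains the results and their proofs.

## II. MODEL

The observations are
$$y_i=As_i+\sqrt{\tau_i}\,w_i\in\mathbb C^N,\qquad 1\le i\le n,$$
where $A=[\sqrt{p_1}a_1,\dots,\sqrt{p_L}a_L]$. The number $L$ and the powers $p_l$ are fixed, and the $a_l=a(\theta_l)$ are deterministic unit vectors. The entries of $s_1,s_2,\ldots\in\mathbb C^L$ are i.i.d. with zero mean and unit variance. The scales $\tau_1,\tau_2,\ldots\ge0$ are i.i.d. with law $\nu$. The $w_i$ are independent and uniform on the sphere of radius $\sqrt N$. These three families are independent, and $c_n=N/n\to c\in(0,1)$.

Let $u:[0,\infty)\to(0,\infty)$ be continuous and non-increasing, with $\phi(x)=xu(x)$ strictly increasing to a limit $\phi_\infty\in(1,1/c)$. Maronna's estimator $\hat C_N$ is the positive definite fixed point of
$$T(Z)=\frac1n\sum_{i=1}^n u\Big(\frac1Ny_i^*Z^{-1}y_i\Big)y_iy_i^*.$$
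Put $g(x)=x/(1-c\phi(x))$, $v=u\circ g^{-1}$ and $\psi(x)=xv(x)$. Since $\psi\circ g=\phi/(1-c\phi)$, the function $\psi$ increases strictly to $\psi_\infty=\phi_\infty/(1-c\phi_\infty)$, and
$$g^{-1}(x)=\frac{x}{1+c\psi(x)}.\tag{1}$$
The function
$$F(\beta)=\int\frac{\psi(t\beta)}{1+c\psi(t\beta)}\,\nu(dt)$$
increases from $0$ to $\phi_\infty\nu((0,\infty))$. As in [3], we assume that $F(\gamma)=1$ has a solution $\gamma>0$. This amounts to $\phi_\infty\nu((0,\infty))>1$. It makes $F$ strictly increasing and implies $\nu((0,\infty))>c$.

For $h\in\{u,v\}$, the function $(1+x)h(x)$ is bounded, and
$$h(x)/\alpha\le h(\alpha x)\le h(x)\qquad(\alpha\ge1).\tag{2}$$
Using (2) for $x_i\ge1$ and uniform continuity for $x_i\le1$, we get, for nonnegative arrays,
$$\max_i\frac{|x_i'-x_i|}{1+x_i}\to0\quad\Longrightarrow\quad\max_i\Big|\frac{h(x_i')}{h(x_i)}-1\Big|\to0.\tag{3}$$

By the strong law of large numbers, almost surely, for all bounded continuous $h$,
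$$\max_{i\le n}\frac{\|s_i\|^2}{n}\to0,\qquad\frac1n\sum_ih(\tau_i)\to\int h\,d\nu,\qquad\frac1n\sum_ih(\tau_i)s_is_i^*\to I_L\int h\,d\nu.\tag{4}$$
We condition on such a realization, so that the $s_i$ and $\tau_i$ are deterministic from now on. All limits are almost sure, and all error terms are uniform in $i$. Thus $o(1+\tau_i)$ denotes terms $\varepsilon_i$ with $\max_i|\varepsilon_i|/(1+\tau_i)\to0$.

We use two classical facts on standard complex Gaussian arrays.

**(G1)** If $h$ is real and $K$-Lipschitz for the Euclidean norm, then $P(|h-Eh|>t)\le2e^{-t^2/K^2}$ [14, Theorem 5.6].

**(G2)** If $G$ is $N\times m$ and $N/m\to c'\in(0,1)$, the extreme singular values of $G/\sqrt m$ converge to $1\pm\sqrt{c'}$ [15, Chapter 5].

They have the following consequence.

**(G3)** Let $\xi$ be standard Gaussian of dimension at most $n$, and let $\|\mu\|\le C$ and $\|P\|\le C/\sqrt n$ be deterministic. Then $\|\mu+P\xi\|^2=\|\mu\|^2+\operatorname{tr}PP^*+o(1)$.

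Indeed, by (G1), $\|\mu+P\xi\|$ concentrates with variance $O(1/n)$. Also by (G1), a deviation of fixed size in (G2) or (G3) has exponentially small probability, uniformly for given $C$. A union bound and the Borel–Cantelli lemma therefore let us apply these statements to $n$ arrays simultaneously.

Finally, draw independent radii $r_i$ such that the $\tilde w_i=r_iw_i$ are standard Gaussian, and set $\tilde y_i=As_i+\sqrt{\tau_i}\tilde w_i$. By (G3), $\max_i|r_i-1|\to0$.

## III. MAIN RESULTS

### III-A. Theoretical results

Proposition 1 replaces $\hat C_N$ by an explicit matrix. Theorems 1 and 2 then give the estimators for known and unknown $\nu$. All three rest on the following lemma.

**Lemma 1 (Quadratic forms).** *Let $f:[0,\infty)\to(0,\infty)$ be continuous with $(1+t)f(t)$ bounded. Write $d(t)=tf(t)$, $f_i=f(\tau_i)$, $d_i=d(\tau_i)$, and*
$$S_f=\frac1n\sum_if_iy_iy_i^*,\qquad\tilde S_f=\frac1n\sum_if_i\tilde y_i\tilde y_i^*.$$
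*Given $\rho\ge0$, let $\delta>0$ be the unique solution of*
$$c=\rho\delta+\int\frac{\delta d}{1+\delta d}\,d\nu.\tag{5}$$
*Then $\|S_f-\tilde S_f\|\to0$, the matrix $M=\tilde S_f+\rho I$ and its inverse have bounded norms for large $n$, and*
$$\frac1n\tilde y_i^*M^{-1}\tilde y_i=\frac{\tau_i\delta}{1+\delta d_i}+o(1+\tau_i).\tag{6}$$
*The same holds with $y_i,S_f$ in place of $\tilde y_i,\tilde S_f$.*

*Proof.* The right side of (5) increases strictly from $0$ to a limit at least $\nu((0,\infty))>c$, so $\delta$ is well defined. The matrix $\tilde X=n^{-1/2}[\sqrt{f_i}\tilde y_i]_{i\le n}$ has bounded norm by (4) and (G2). Replacing $\tilde y_i$ by $y_i$ changes it by $n^{-1/2}[\tilde w_i]\operatorname{diag}(\sqrt{d_i}(r_i^{-1}-1))$, whose norm tends to zero. Hence $\|M\|$ is bounded and $\|S_f-\tilde S_f\|\to0$.

Let $M_i=M-\frac1nf_i\tilde y_i\tilde y_i^*$. We first show that, for some $\kappa>0$ and all large $n$, $M_i\succeq\kappa I$ for every $i$. Choose $0<t_0<t_1<\infty$ and $c'$ with $c<c'<\nu((t_0,t_1))$. For each $i$, pick $m=\lfloor c'n\rfloor$ indices $j\ne i$ with $\tau_j\in(t_0,t_1)$. Over these indices, form $G=[\tilde w_j]$ and $\Sigma=[s_j/\sqrt{\tau_j}]$. Let $V$ be a deterministic $m\times(m-L)$ isometry with $\Sigma V=0$. With $d_0=\min_{[t_0,t_1]}d>0$,
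$$M_i\succeq\frac{d_0}{n}(G+A\Sigma)(G+A\Sigma)^*\succeq\frac{d_0}{n}(GV)(GV)^*.$$
Since $GV$ is standard Gaussian, (G2) gives the claim.

Put $e_i=\frac1n\tilde y_i^*M_i^{-1}\tilde y_i$ and $\delta_n=\frac1n\operatorname{tr}M^{-1}\le c_n/\kappa$. The matrix $M_i$ is independent of $\tilde w_i$. On the event $M_i\succeq\kappa I$, apply (G3) conditionally to $M_i^{-1/2}\tilde y_i/\sqrt{n(1+\tau_i)}$:
$$e_i=\frac1ns_i^*A^*M_i^{-1}As_i+\frac{\tau_i}{n}\operatorname{tr}M_i^{-1}+o(1+\tau_i)=\tau_i\delta_n+o(1+\tau_i).$$
The last step uses (4) and the fact that $M_i^{-1}-M^{-1}$ has rank at most one and norm at most $1/\kappa$. By the Sherman–Morrison formula,
$$\frac1n\tilde y_i^*M^{-1}\tilde y_i=\frac{e_i}{1+f_ie_i}=\frac{\tau_i\delta_n}{1+\delta_nd_i}+o(1+\tau_i).$$
Inserting this into $\operatorname{tr}MM^{-1}=N$ gives
$$c_n=\rho\delta_n+\frac1n\sum_i\frac{\delta_nd_i}{1+\delta_nd_i}+o(1).$$
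By (4), every limit point of $\delta_n$ solves (5). Hence $\delta_n\to\delta$, which proves (6).

The last assertion follows from $\|(S_f+\rho I)^{-1}-M^{-1}\|\to0$, $\|\tilde y_i\|^2/n=O(1+\tau_i)$ and $\|y_i-\tilde y_i\|^2/n=o(1+\tau_i)$. ∎

**Proposition 1 (Asymptotic equivalent).** *Under the assumptions of Section II, $\hat C_N$ exists and is unique for all large $n$, almost surely. With $\hat S_N=\frac1n\sum_iv(\tau_i\gamma)y_iy_i^*$,*
$$\|\hat C_N-\hat S_N\|\xrightarrow{\rm a.s.}0.$$

*Proof.* For large $n$, the $y_i$ span $\mathbb C^N$ by Lemma 1. The map $T$ is continuous and preserves the order $\preceq$. Moreover $T(\alpha Z)\prec\alpha T(Z)$ for $\alpha>1$, because $u(x/\alpha)<\alpha u(x)$.

Let $Z,Z'$ be fixed points and let $\alpha$ be minimal with $Z\preceq\alpha Z'$. If $\alpha>1$, then $Z=T(Z)\preceq T(\alpha Z')\prec\alpha Z'$, contradicting minimality. So $Z\preceq Z'$, and uniqueness follows by symmetry.

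We now build the barriers. For $\beta>0$, apply Lemma 1 with $f(t)=v(t\beta)$ and $\rho=0$, and write $\delta=cm$. Equation (5) becomes $\int md/(1+cmd)\,d\nu=1$. This integral increases with $m$ and equals $F(\beta)$ at $m=\beta$. Therefore $m-\beta$ has the sign of $\gamma-\beta$. By (6) and (1),
$$\frac1Ny_i^*S_f^{-1}y_i=\ell(\tau_i)+o(1+\tau_i),\qquad\ell(t)=\frac{tm}{1+cm\,d(t)}=g^{-1}(t\beta)\Big(1+\frac{m-\beta}{\beta(1+cm\,d(t))}\Big).\tag{7}$$
As $d$ is bounded, $\ell(t)$ is comparable to $t$. So, by (3), for fixed $\alpha>0$ the weight of $\frac1ny_iy_i^*$ in $T(\alpha S_f)$ is
$$(1+o(1))\,u(\ell(\tau_i)/\alpha),$$
while its weight in $\alpha S_f$ is $\alpha\,u(g^{-1}(\tau_i\beta))$.

Fix $\varepsilon>0$ and take $\beta=\gamma/(1+\varepsilon)$. The last factor in (7) then exceeds some $\alpha\in(1,1+\varepsilon)$ for all $t$. Thus $u(\ell(t)/\alpha)\le u(g^{-1}(t\beta))$, and the margin $\alpha>1$ absorbs the factor $1+o(1)$. So $Z_+=\alpha S_f$ satisfies $T(Z_+)\preceq Z_+$ for large $n$.

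For $\beta=(1+\varepsilon)\gamma$, the last factor in (7) stays below some $\alpha\in((1+\varepsilon)^{-1},1)$. The inequalities are reversed, and $Z_-=\alpha S_f$ satisfies $T(Z_-)\succeq Z_-$ for large $n$. By (2),
$$(1+\varepsilon)^{-2}\hat S_N\preceq Z_-\preceq\hat S_N\preceq Z_+\preceq(1+\varepsilon)^2\hat S_N.$$
The iterates $T^k(Z_+)$ decrease and stay above $Z_-$, so they converge to a fixed point. Consequently, for all large $n$,
$$(1+\varepsilon)^{-2}\hat S_N\preceq\hat C_N\preceq(1+\varepsilon)^2\hat S_N.\tag{8}$$
Since $\|\hat S_N\|$ is bounded and $\varepsilon$ is arbitrary, the result follows. ∎

We next define the estimators. From now on $f(t)=v(t\gamma)$, so that $d(t)=tf(t)<d_\infty:=\psi_\infty/\gamma$. Set
$$S^+=d_\infty(1+\sqrt c)^2,\qquad\delta_+=\frac{\sqrt c}{d_\infty(1+\sqrt c)},$$
and, for $\delta\ge-\delta_+$, $\delta\neq0$ and $j=1,2$,
$$\chi(\delta)=-\frac c\delta+\int\frac{d}{1+\delta d}\,d\nu,\qquad J_j(\delta)=\int\frac{f}{(1+\delta d)^j}\,d\nu,\qquad\Delta(\delta)=1-\frac1c\int\Big(\frac{\delta d}{1+\delta d}\Big)^2d\nu.$$
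On $[-\delta_+,0)$ we have $|\delta|d/(1+\delta d)<\sqrt c$, hence $\chi'=c\Delta/\delta^2>0$. Also $\chi(-\delta_+)\le S^+$ and $\chi(0^-)=+\infty$. Each $x\ge S^+$ is thus equal to $\chi(\delta(x))$ for a unique $\delta(x)\in[-\delta_+,0)$.

This $\delta(x)$ is the negative root closest to zero of the equation for $\delta$ in [3]. That equation may have other negative roots, but this is the intended one [4]. The eigenvalue estimator and the eigenvector weight of [3] are
$$Q(x)=-\frac{c}{\delta J_1(\delta)},\qquad W(x)=\frac{J_2(\delta)}{J_1(\delta)\Delta(\delta)},\qquad\delta=\delta(x).$$
Since $(\delta J_1)'=J_2$ and $\chi'=c\Delta/\delta^2$,
$$J_1(\delta(x))\,Q'(x)=W(x)>0.\tag{9}$$
Hence $Q$ is an increasing bijection from $(S^+,\infty)$ onto $(q_-,\infty)$, where $q_-=Q(S^+)>0$ is the detectability threshold of [4].

Let $q_1\ge\dots\ge q_L$ be the $L$ largest eigenvalues of $AA^*$, with orthonormal eigenvectors $u_1,\dots,u_L$, and put $q_{L+1}=0$. The $q_k$ are bounded but may depend on $N$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ be the eigenvalues of $\hat C_N$, with orthonormal eigenvectors $\hat u_k$.

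**Theorem 1 (Known $\nu$).** *Under the assumptions of Section II, the following hold almost surely.*

*0. Weak sources. If $k\le L+1$ and $\limsup q_k\le q_-$, then $\limsup\hat\lambda_k\le S^+$.*

*1. Eigenvalues. If $\liminf q_k>q_-$, then $\liminf\hat\lambda_k>S^+$ and $Q(\hat\lambda_k)-q_k\to0$.*

*2. Eigenvectors. Let $K\le L$ satisfy $\liminf q_K>q_-$ and $\liminf(q_K-q_{K+1})>0$. For given deterministic unit vectors $a,b\in\mathbb C^N$,*
$$\sum_{k=1}^KW(\hat\lambda_k)\,a^*\hat u_k\hat u_k^*b-\sum_{k=1}^Ka^*u_ku_k^*b\to0.$$

For $K=L$ the gap condition is automatic. Taking $a=b=a(\theta)$ then gives the localization statement of [3, Theorem 1].

*Proof.* Write $\tilde S=\tilde S_f=\tilde X\tilde X^*$. By Proposition 1 and Lemma 1, $\|\hat C_N-\tilde S\|\to0$.

*Step 1: splitting the coordinates.* Let $U=[u_1,\dots,u_L]$, $\mathbf q=\operatorname{diag}(q_1,\dots,q_L)$ and $D=\operatorname{diag}(d_i)$. In an orthonormal basis starting with the $u_k$, the first $L$ rows and the remaining rows of $\tilde X$ are
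$$X_1=n^{-1/2}\big([\sqrt{f_i}\,U^*As_i]_{i\le n}+G_1D^{1/2}\big),\qquad X_2=n^{-1/2}G_2D^{1/2},$$
with $G_1,G_2$ independent and standard Gaussian. By (G2), $\limsup\|X_2\|^2\le S^+$. For $z\notin[0,\|X_2\|^2]$, the Schur complement of the block $zI-X_2X_2^*$ in $zI-\tilde S$ is
$$\Phi_n(z)=zI_L-X_1(I_n-z^{-1}X_2^*X_2)^{-1}X_1^*.$$
Block elimination gives two facts.

(a) $U^*(zI-\tilde S)^{-1}U=\Phi_n(z)^{-1}$ whenever $z$ is not an eigenvalue of $\tilde S$.

(b) For $x>\|X_2\|^2$, the number of eigenvalues of $\tilde S$ above $x$ equals the number of negative eigenvalues of $\Phi_n(x)$ (Sylvester's law of inertia).

By (b), the spectral projector $\Pi_+$ of $\tilde S$ on $(\|X_2\|^2,\infty)$ has rank at most $L$. Let $a_\perp=(I-UU^*)a$. Multiplying $X_2$ on the left by a unitary matrix preserves the law of $\tilde X$. So $\|\Pi_+a_\perp\|$ has the law of $\|a_\perp\|\,\|\Pi_+\xi\|/\|\xi\|$, where $\xi$ is an independent standard Gaussian vector in the orthogonal complement of the $u_k$. By (G3) and its exponential bound,
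$$\|\Pi_+a_\perp\|\to0,\qquad\text{and likewise}\qquad\|\Pi_+b_\perp\|\to0.\tag{10}$$

*Step 2: the negative axis.* Choose $\delta_0>0$ with $\chi<0$ on $(0,\delta_0)$. Fix $\delta$ in this interval and put $\rho=-\chi(\delta)$, so that (5) holds. Let
$$R=(I+\rho^{-1}X_2^*X_2)^{-1}=I-X_2^*(X_2X_2^*+\rho I)^{-1}X_2.$$
Lemma 1, with $A=0$ and dimension $N-L$, gives $R_{ii}=(1+\delta d_i)^{-1}+o(1)$. The same holds for $ER_{ii}$ by dominated convergence, since $0\preceq R\preceq I$. The matrix $ER$ is diagonal, because changing the sign of a column of $X_2$ preserves its law.

Fix a unit vector $\zeta\in\mathbb C^L$. Then $X_1^*\zeta=\mu+n^{-1/2}D^{1/2}G_1^*\zeta$, where $\mu_i=\sqrt{f_i/n}\,s_i^*A^*U\zeta$ and $\|\mu\|$ is bounded by (4). Conditionally on $X_2$, (G3) gives
$$\zeta^*X_1RX_1^*\zeta=\mu^*R\mu+\tfrac1n\operatorname{tr}DR+o(1).$$
The derivative of $R$ with respect to $X_2$ in the direction $H$ is $-\rho^{-1}R(H^*X_2+X_2^*H)R$, and $\|X_2R\|\le\sqrt\rho$. Hence $\mu^*R\mu$ is an $O(n^{-1/2})$-Lipschitz function of $G_2$. By (G1), it equals $\mu^*(ER)\mu+o(1)$. Using (4) and $U^*AA^*U=\mathbf q$, we obtain
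$$\zeta^*X_1RX_1^*\zeta=\sum_i\frac{|\mu_i|^2+d_i/n}{1+\delta d_i}+o(1)=\int\frac{f\,\zeta^*\mathbf q\zeta+d}{1+\delta d}\,d\nu+o(1).$$
By polarization,
$$\Phi_n(\chi(\delta))-\chi(\delta)I_L=-\int\frac{f\mathbf q+dI_L}{1+\delta d}\,d\nu+o(1).\tag{11}$$

*Step 3: continuation.* Fix a realization for which the preceding limits hold, with (11) valid for all rational $\delta\in(0,\delta_0)$. It suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore assume that each $q_k$ converges to a limit $\bar q_k$. Write $\bar{\mathbf q}$ for the limit of $\mathbf q$.

Let $\Omega=(\mathbb C\cup\{\infty\})\setminus[0,S^+]$. Near each compact subset of $\Omega$, the functions $\Phi_n(z)-zI_L$ are eventually holomorphic and uniformly bounded. By Montel's theorem, we may assume that they converge locally uniformly to a holomorphic function $\Phi(z)-zI_L$.

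On the interval $(\delta(S^+),\delta_0)$, the map $\chi$ is an analytic path in $\Omega$, passing through $\infty$ at $\delta=0$. The limits of the two sides of (11) are thus real-analytic on this interval. They agree at its positive rational points, hence everywhere. At $\delta=\delta(x)$, this identity reads
$$\Phi(x)=J_1(\delta(x))\,\big(Q(x)I_L-\bar{\mathbf q}\big),\qquad x>S^+.\tag{12}$$

*Step 4: eigenvalues.* Let $x>S^+$ with $Q(x)\notin\{\bar q_1,\dots,\bar q_L\}$. By (b) and (12), $\tilde S$ eventually has exactly $\#\{k:\bar q_k>Q(x)\}$ eigenvalues above $x$. So its $k$-th largest eigenvalue tends to $Q^{-1}(\bar q_k)$ if $\bar q_k>q_-$, and has upper limit at most $S^+$ otherwise. By Weyl's inequality the same is true of $\hat\lambda_k$. This proves items 0 and 1.

*Step 5: eigenvectors.* Let $\Lambda=Q^{-1}(\bar q_k)$ for some $k\le K$, and let $\mathcal K=\{l:\bar q_l=\bar q_k\}$. By (12) and the identity theorem, $\Phi$ is diagonal. By (9), its entries with index in $\mathcal K$ have a simple zero at $\Lambda$ with derivative $W(\Lambda)$. Its other diagonal entries do not vanish there.

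Take a small closed disc centered at $\Lambda$, contained in $\{\operatorname{Re}z>S^+\}$ and containing no other zero of $\det\Phi$. Let $\Pi$ and $\hat\Pi$ be the spectral projectors of $\tilde S$ and $\hat C_N$ on this disc. By Step 4, both spectra stay away from its boundary. Therefore $\|\hat\Pi-\Pi\|\to0$, and $\hat\Pi=\sum_{l\in\mathcal K}\hat u_l\hat u_l^*$ for large $n$. Integrating (a) along the boundary,
$$U^*\Pi U=\frac1{2\pi\mathrm i}\oint\Phi_n(z)^{-1}dz\;\longrightarrow\;\frac{1}{W(\Lambda)}\operatorname{diag}(1_{l\in\mathcal K}).$$
Since $\Pi=\Pi\Pi_+=\Pi_+\Pi$ for large $n$, (10) gives $a^*\Pi b=a^*U(U^*\Pi U)U^*b+o(1)$. As $W(\hat\lambda_l)\to W(\Lambda)$ for $l\in\mathcal K$, we conclude that
$$\sum_{l\in\mathcal K}W(\hat\lambda_l)\,a^*\hat u_l\hat u_l^*b-\sum_{l\in\mathcal K}a^*u_lu_l^*b\to0.$$
By the gap condition, $\{1,\dots,K\}$ is a disjoint union of such sets $\mathcal K$. Summing over them proves item 2. ∎

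When $\nu$ is unknown, let $\hat C_{(i)}=\hat C_N-\frac1nu(\frac1Ny_i^*\hat C_N^{-1}y_i)y_iy_i^*$ and
$$\hat e_i=\frac1Ny_i^*\hat C_{(i)}^{-1}y_i,\qquad\hat\gamma=\frac1n\sum_i\hat e_i,\qquad\hat\tau_i=\hat e_i/\hat\gamma.$$
Let $\hat\nu$ be the empirical law of the $\hat\tau_i$. Define $\hat\chi,\hat J_j,\hat\Delta,\hat Q,\hat W$ as before, with $(c_n,\hat\gamma,\hat\nu)$ in place of $(c,\gamma,\nu)$ and with $v$ unchanged. Take for $\hat\delta(x)$ the negative root of $\hat\chi(\delta)=x$ closest to zero.

**Theorem 2 (Unknown $\nu$).** *Assume in addition that $\int t\,\nu(dt)=1$. Then items 1 and 2 of Theorem 1 hold with $\hat Q,\hat W$ in place of $Q,W$.*

This is [3, Theorem 2] with two misprints corrected in agreement with [4]. In the weights printed there, $v(\hat\tau_i)$ should be $v(\hat\tau_i\hat\gamma)$. The condition for localization should bear on $q_L$ rather than $q_1$.

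*Proof.* Put $x_i=\frac1Ny_i^*\hat C_N^{-1}y_i$. By (8), and by (7) with $\beta=m=\gamma$, we have $x_i=g^{-1}(\tau_i\gamma)+o(1+\tau_i)$. By (3), $\phi(x_i)=\phi(g^{-1}(\tau_i\gamma))+o(1)$. Since $c\phi_\infty<1$, the Sherman–Morrison formula gives
$$\hat e_i=\frac{x_i}{1-c_n\phi(x_i)}=\tau_i\gamma+o(1+\tau_i).$$
As $\frac1n\sum_i\tau_i\to1$, it follows that $\hat\gamma\to\gamma$ and $\hat\tau_i=\tau_i+o(1+\tau_i)$. By (3) again,
$$v(\hat\tau_i\hat\gamma)=f_i(1+o(1)),\qquad\hat\tau_iv(\hat\tau_i\hat\gamma)=d_i+o(1).$$
With (4), this shows that $\hat\chi,\hat J_j,\hat\Delta$ converge to $\chi,J_j,\Delta$ locally uniformly on $(-\delta_+,0)$.

For each $\delta_1\in(0,\delta_+)$, it also shows that eventually $\hat\Delta>0$ on $[-\delta_1,0)$, so that $\hat\chi$ increases to $+\infty$ there. Hence $\hat\delta,\hat Q,\hat W$ converge to $\delta,Q,W$ locally uniformly on $(S^+,\infty)$. By Theorem 1, the relevant $\hat\lambda_k$ eventually stay in a compact subset of this interval, which completes the proof. ∎

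### III-B. Application to array processing

Suppose that $p_1\ge\dots\ge p_L$ and that $a(\theta_k)^*a(\theta_l)\to0$ for $k\ne l$, as for a uniform linear array with fixed distinct spatial frequencies. Then $q_k\to p_k$, and $Q(\hat\lambda_k)$ consistently estimates each power $p_k>q_-$. If $p_L>q_-$, then for each $\theta$ the robust G-MUSIC function
$$\hat\eta_N(\theta)=1-\sum_{k=1}^LW(\hat\lambda_k)\,|a(\theta)^*\hat u_k|^2$$
satisfies $\hat\eta_N(\theta)-\eta_N(\theta)\xrightarrow{\rm a.s.}0$, where $\eta_N(\theta)=1-\sum_{k\le L}|a(\theta)^*u_k|^2$. If $\nu$ has unit mean, the same holds with $\hat Q$ and $\hat W$. Subtracting item 2 for two values of $K$ recovers the estimator of [4] for a group of sources with equal power.

The proofs of Proposition 1 and Theorem 1 use the signals and scales only through (4) and their independence from the $w_i$. They therefore dispense with the moment of order $1+\varepsilon$ on $\nu$ assumed in [3]. They also dispense with the tail condition and the higher signal moments assumed in [4].
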